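# The $n^2$ Threshold for Orthogonal Tucker Decomposition with a Sparse Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several denoising models for hyperspectral images (HSIs) write a data block as a Tucker product with orthogonal factors and enforce sparsity of its core. We determine, up to logarithmic factors, when this sparsity can be exploited from a single block. The core has size $n\times n\times n$, with about $s$ nonzero Gaussian entries at random positions. For $n\operatorname{polylog}n\le s\le n^2/\operatorname{polylog}n$, we give a polynomial-time algorithm that converges to the exact factors and core when there is no noise. With noise, its squared error is optimal up to logarithmic factors. For $s\ge(2m)^{100}n^2$, no polynomial of degree $m$ estimates the factors, even without noise, and none denoises asymptotically better than multiplying the data by a scalar. This obstruction is computational. For $n^2\operatorname{polylog}n\le s\le n^3/4$, the planted core is the unique $\ell_1$ minimizer over orthogonal factors, up to signed permutations. If also $s=o(n^3)$, global minimizers of the $\ell_1$ regularized model have vanishing mean squared error.

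## 1. Introduction

An HSI is a third order tensor with two spatial modes and one spectral mode. A common way to denoise it is to extract blocks, learn an orthonormal basis for each mode of each block, and shrink the coefficients in these bases. Rajwade et al. [13] thresholded the core of the higher-order singular value decomposition of image blocks; Xie et al. [23] made core sparsity part of a tensor regularizer; Liu, Yu, Lu, and Chen [9] combined an $\ell_1$ penalty on the core, orthogonal factors, and an $\ell_{2,p}$ penalty for stripes.

For one block without stripes, eliminating the image variable from the model of [9] gives
$$
\min_{\mathcal G',X_1',X_2',X_3'}\ \tfrac12\|\mathcal D-\mathcal G'\times_1X_1'\times_2X_2'\times_3X_3'\|_F^2+\lambda\|\mathcal G'\|_1
\quad\text{s.t. } X_i'^\top X_i'=I. \tag{1.1}
$$
The analysis in [9] shows that accumulation points of a proximal block coordinate descent method are stationary. It does not say whether the model identifies a sparse core, or whether any efficient method can find one.

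Rotating a core to sparse form is an old problem in three-way data analysis. Kiers [6] and Henrion and Andersson [5] proposed rotation criteria, and Kiers et al. [7] proved uniqueness for classes of sparse $3\times3\times3$ cores. Statistical guarantees have used many independent tensors. Shakeri et al. [17] obtained local identifiability of Kronecker dictionaries from order $n^4$ samples, and Virta et al. [21] used mode-wise fourth moments for independent component analysis of tensor samples. Ordinary dictionary learning [19, 15] does not apply to the fibers of a single tensor, since the other two factors mix these fibers and destroy their sparsity.

We study the observation
$$
\mathcal D=\mathcal L+\sigma\mathcal Z,\qquad \mathcal L=\mathcal G\times_1X_1\times_2X_2\times_3X_3, \tag{1.2}
$$
where

- $X_1,X_2,X_3\in\mathbb R^{n\times n}$ are unknown orthogonal matrices;
- the entries of $\mathcal G$ are independent copies of $b\xi/\sqrt\theta$, with $b\sim\mathrm{Bernoulli}(\theta)$ and $\xi\sim N(0,1)$ independent, so they have variance one and $s=\theta n^3$ is the expected number of nonzeros;
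- $\mathcal Z$ is independent standard Gaussian noise, and $0\le\sigma\le1$.

In the ranges considered below, all singular values of the unfoldings of $\mathcal L$ are $(1+o(1))n$. The model therefore separates the effect of core sparsity from that of rank truncation. When $\sigma=0$, tall factors reduce to (1.2) by projecting onto the column spaces of the unfoldings.

We prove three results.

- **Below $n^2$ nonzeros, the problem is solvable in polynomial time.** A two-phase algorithm recovers every column of every factor and attains squared error $\sigma^2n^2\operatorname{polylog}n$ (Theorem 4.3). No estimator improves on the order $\sigma^2n^2$ (Proposition 4.4).
- **Above $n^2$ nonzeros, low-degree polynomials fail.** Their squared error is at least $(1-1/n)\sigma^2n^3/(1+\sigma^2)$, essentially the optimal error for a dense Gaussian core. They also fail to estimate the factors, even at $\sigma=0$, whereas degree $O(\log n)$ suffices below the threshold (Theorem 5.4).
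- **Model (1.1) continues to work above $n^2$ nonzeros.** Its noiseless version identifies the core exactly up to density $1/4$, and its global minimizers denoise consistently when $\theta\to0$ (Theorems 6.3 and 6.4).

To our knowledge, neither an efficient algorithm nor a computational lower bound has been published for (1.2). The closest analogue is the rank threshold $n^{3/2}$ for decomposing a sum of random rank-one tensors [10, 22]. The phenomenon needs at least three modes, because every matrix has a diagonal core.

Section 2 collects the probabilistic tools. Section 3 describes the algorithm and section 4 analyzes it. Section 5 proves the lower bound, section 6 treats model (1.1), and section 7 concludes.

## 2. Notations and Preliminaries

### 2.1. Notations

We put
$$
\ell=\log n,\qquad \kappa=1/\theta,\qquad d=\theta n^2=s/n .
$$
Thus $d$ is the expected number of nonzeros in a slice, and $\kappa d=n^2$. We abbreviate $\mathcal G\times_1R_1\times_2R_2\times_3R_3$ to $\mathcal G\times R$.

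Once a mode is fixed, $H_a$ is the $a$th slice of a tensor $\mathcal H$, and $H(x)=\sum_ax_aH_a$. The mode-$i$ unfolding is $H_{(i)}$. We write $\mathcal H(x,y,z)$ for the trilinear form and $\|\mathcal H\|$ for its maximum over unit vectors. For matrices, $\|\cdot\|$ is the spectral norm. The supports of $\mathcal G$ and $G_a$ are $\Omega$ and $\Omega_a$.

For an orthogonal matrix $X$ with columns $x_a$, set
$$
\mathcal M_b(X)=\sum_ax_a^{\otimes b},\qquad \mathcal F_i=\mathcal M_4(X_i).
$$
The tensor $\mathcal F_i$ determines $X_i$ up to order and signs. Viewed as an $n^2\times n^2$ matrix, it is an orthogonal projector of rank $n$.

Throughout, $A$ is a sufficiently large absolute constant and $n$ is large. The constants $c,C>0$ are absolute and do not depend on $A$. We write $x\lesssim y$, or $x=\tilde O(y)$, if $|x|\le\ell^Cy$. "With high probability" means with probability $1-o(1)$.

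For a random variable $W$, we write $W\prec y$ if $\|W\|_{L^p}\le p^Cy$ for all $p\ge\ell$. This relation is preserved by sums, products of boundedly many factors, averages, and maxima of $n^{O(1)}$ variables. It implies $W\lesssim y$ with high probability.

### 2.2. Concentration inequalities

First, let $M_i$ be independent random matrices, of number and size $n^{O(1)}$, with $\|M_i\|\prec R$. The matrix moment inequalities [2, 14] give
$$
\Big\|\sum_i(M_i-\mathbb EM_i)\Big\|\prec v+R,\qquad
v^2=\Big\|\sum_i\mathbb EM_iM_i^\top\Big\|+\Big\|\sum_i\mathbb EM_i^\top M_i\Big\|. \tag{2.1}
$$
If the $M_i$ are positive semidefinite, one may instead take $v^2=R\|\sum_i\mathbb EM_i\|$.

Second, let $F$ be a convex $M$-Lipschitz function of at most $n^3$ independent variables of the form $b\xi$, where $b\equiv1$ is allowed. All the Gaussians are bounded by $\ell$ outside an event of superpolynomially small probability. After this truncation, Talagrand's inequality [20] bounds the probability of $|F-\mathbb EF|>M\ell(u+C)$ by $Ce^{-cu^2}$. Suppose $F$ also depends, with Lipschitz constant $n^{O(1)}$, on a unit vector $v$ or on a triple $R$ of orthogonal matrices. A net argument then gives, with high probability,
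$$
\sup_v|F_v-\mathbb EF_v|\lesssim M\sqrt n,\qquad \sup_R|F_R-\mathbb EF_R|\lesssim Mn. \tag{2.2}
$$

Estimates like the first one in the next lemma are known; see [12].

**Lemma 2.1.** *Let $\mathcal H=\mathcal G+\sigma\mathcal Z$. Then $\|\mathcal H\|\prec\sqrt{n+\kappa}$. For any fixed set of $q$ parallel fibers $h$,*
$$
\Big\|\sum_h\big(hh^\top-(1+\sigma^2)I\big)\Big\|\prec\sqrt{q(n+\kappa)}+n+\kappa. \tag{2.3}
$$

*Proof.* Condition on $\Omega$, and let $B^2$ be the largest sum of conditional variances along a fiber. Binomial moment bounds give $B^2\prec n+\kappa$.

Call a unit vector flat if its nonzero entries have equal modulus. If three flat vectors have largest support size $p$, then $\mathcal H(x,y,z)$ is Gaussian with variance at most $B^2/p$. There are at most $(2n+1)^{3p}$ such triples, so the maximum over all flat triples is $\prec\sqrt{n+\kappa}$.

A unit vector with ordered moduli $x_p^*$ is a nonnegative combination of flat vectors with total weight $\sum_px_p^*(\sqrt p-\sqrt{p-1})\le\sqrt{1+\ell}$. This proves the first claim. The second follows from (2.1), since $\mathbb E\|h\|^2hh^\top\preceq C(n+\kappa)I$. ∎

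## 3. A Two-Phase Algorithm

In this section and the next, $\theta$ and $\sigma$ are known, and
$$
n\ell^A\le s\le n^2/\ell^A,\qquad \varepsilon:=\sqrt{d/n}+1/\sqrt d\le2\ell^{-A/2}. \tag{3.1}
$$
In particular, $\kappa\ge n$. The lower restriction on $s$ is needed up to logarithms, since many slices of $\mathcal G$ vanish when $s\le n\ell/2$.

### 3.1. The initialization

For mode $i$, use the slices $D_a$ to form the symmetric $n^2\times n^2$ matrix
$$
(K_i)_{ab,a'b'}=\frac{\operatorname{tr}(D_aD_{a'}^\top D_bD_{b'}^\top)}{3(\kappa-1)n^2}. \tag{3.2}
$$
The trace cancels the other two factors. As in other spectral methods built from tensor networks [11], the arrangement of the indices matters. Here the two row indices occupy opposite positions in the trace, which spreads the large Gaussian part of the fourth moment over $n^2$ dimensions.

We will show that $K_i$ is close to $\mathcal F_i$. The columns of $X_i$ can then be extracted by the following result of Ma, Shi, and Steurer [10] and Schramm and Steurer [15]. We include a proof by the method of [10] to make clear that one square unfolding suffices.

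**Lemma 3.1.** *There are a constant $c>0$ and a randomized polynomial-time procedure with the following property. Given $K$ with $\|K-\mathcal M_4(X)\|\le\eta\le c^2$, it returns with high probability unit vectors within $C\eta$ of all the columns of $X$, up to order and signs.*

*Proof.* Suppose $u$ columns are missing, and each other column $x_a$ has an estimate $\hat x_a$ within distance $c$. By semidefinite programming, find a symmetric fourth order tensor $T$, positive semidefinite as a square matrix, such that
$$
\operatorname{tr}T=u,\quad \langle K,T\rangle\ge(1-c^2)u,\quad \|T_{(1)}\|\le1,\quad
T(\hat x_a,\hat x_a,\cdot,\cdot)\preceq c^2T(I,\cdot,\cdot)
$$
for all columns already found. The sum of the missing $x_b^{\otimes4}$ is feasible. Inverse polynomial accuracy suffices in what follows.

The form $v\mapsto T(v,v,x_a,x_a)$ is positive semidefinite. Let $t_a$ be its trace, so that $\sum_at_a=u$. For a column already found, the triangle inequality for this form gives $T(x_a^{\otimes4})\le4c^2t_a$. Also $\sum_aT(x_a^{\otimes4})\ge(1-2c^2)u$. Hence some missing column satisfies $T(x_b^{\otimes4})\ge1-6c^2$. The matrix $T(x_b,x_b,\cdot,\cdot)$ has Frobenius norm at most one, so it is within $4c$ of $x_bx_b^\top$.

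Draw a standard Gaussian matrix $W$. Then $T(W,\cdot,\cdot)$ equals $(x_b^\top Wx_b)\,T(x_b,x_b,\cdot,\cdot)$ plus an independent remainder. By $\|T_{(1)}\|\le1$ and the matrix Khintchine inequality, the remainder has expected norm $O(\sqrt\ell)$. So with probability $n^{-O(1)}$, the top eigenvector $v$ satisfies $\langle v,x_b\rangle^2\ge0.99$.

Repeat until $K(v^{\otimes4})\ge0.95$ and $|\langle v,\hat x_a\rangle|\le1/2$ for all columns found. Every accepted $v$ has squared correlation at least $0.9$ with a missing column. The reshaped vector $K(v\otimes v)$ is within $\eta$ of $\sum_a\langle v,x_a\rangle^2x_ax_a^\top$, so its top singular vector is within $C\eta$ of that column, up to sign. Add it to the list and continue. ∎

### 3.2. The update of the core

Let $u_a,v_j,w_k$ be unit estimates of the columns of the three factors, and let $\delta$ be an accuracy parameter. We set
$$
\hat g_{ajk}=\mathcal D(u_a,v_j,w_k)\,\mathbf 1\big\{|\mathcal D(u_a,v_j,w_k)|>\ell^{C_0}\delta\sqrt\kappa\big\}. \tag{3.3}
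$$

### 3.3. The update of the factors

With $\Gamma=D_{(1)}D_{(1)}^\top-\sigma^2n^2I$, the new $u_a$ is the normalization of
$$
\Gamma^{-1}\big(\langle D_b,M_a\rangle\big)_{b\le n},\qquad M_a=\sum_{j,k}\hat g_{ajk}v_jw_k^\top. \tag{3.4}
$$
The other two modes are updated simultaneously in the same way.

**Algorithm 1.**

1. Compute $K_1,K_2,K_3$ and initialize $u_a,v_j,w_k$ by Lemma 3.1.
2. For $t=0,1,2,\dots$:
   - set $\delta_t=\max\{2^{-t-3}\ell^{-C_1},\ 4\ell^{C_1}\sigma/\sqrt n\}$;
   - compute (3.3) with $\delta=\delta_t$, and output $\mathcal L^t=\sum\hat g_{ajk}\,u_a\otimes v_j\otimes w_k$;
   - update the factors by (3.4).

The absolute constants are chosen in the order $C_0,C_1,A$.

## 4. Convergence Analysis of the Two-Phase Algorithm

All steps commute with orthogonal changes of coordinates, and the law of $\mathcal Z$ is invariant under them. We may therefore assume $X_i=I$, so that $\mathcal D=\mathcal H=\mathcal G+\sigma\mathcal Z$. By Lemma 2.1, every entry, fiber norm, and slice spectral norm of $\mathcal H$ is $\prec\sqrt\kappa$.

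First, we analyze the initialization.

**Proposition 4.1.** *Under (3.1), $\|K_i-\mathcal F_i\|\prec\varepsilon$.*

*Proof.* Take $i=1$ and let $h_{jk}$ be the mode-1 fibers. The numerator of (3.2) is the matrix
$$
\sum_{j,j',k,k'}(h_{jk}\otimes h_{j'k'})(h_{j'k}\otimes h_{jk'})^\top .
$$
We split the sum into three parts.

*Terms with $j=j'$ and $k=k'$.* These are $n^2$ independent positive semidefinite matrices of norm $\prec\kappa^2$. An entry of $\mathcal H$ has fourth cumulant $3(\kappa-1)$. So each matrix has mean
$$
3(\kappa-1)\mathcal F_1+(1+\sigma^2)^2\big(I+\Pi+\operatorname{vec}(I)\operatorname{vec}(I)^\top\big),
$$
where $\Pi$ swaps the two tensor factors. By (2.1), their sum differs from $3(\kappa-1)n^2\mathcal F_1$ by $\prec n^3+\kappa^{3/2}n+\kappa^2$.

*Terms with exactly one equality.* For fixed $j=j'$, the sum over $k\ne k'$ is positive semidefinite and is dominated by $(\sum_kh_{jk}h_{jk}^\top)^{\otimes2}$. Its norm is $\prec\kappa^2$ and its mean is at most $4n^2I$. These sums are independent for different $j$, so their total is $\prec n^3+\kappa^2$. The terms with $k=k'$ and $j\neq j'$ have the same form after multiplication by $\Pi$.

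*Terms with $j\ne j'$ and $k\ne k'$.* Let $J,J'$ be independent uniform subsets of $\{1,\dots,n\}$. The sum is $16$ times the average of its restriction to $j\in J$, $j'\notin J$, $k\in J'$, $k'\notin J'$.

Fix $J,J'$. Let $P_j$ and $Q_j$ have columns $h_{jk}$ for $k\in J'$ and $k\notin J'$, respectively. These matrices are independent and centered. The expected product of each with its transpose, in either order, is at most $2nI$. The restricted sum equals
$$
\sum_{j\in J}(P_j\otimes I)\,\Psi\,(I\otimes Q_j^\top),\qquad \Psi=\sum_{j'\notin J}P_{j'}^\top\otimes Q_{j'} .
$$
By (2.1), $\|\Psi\|\prec n^{3/2}+\kappa$. Given $\Psi$, the outer summands are independent and centered, and (2.1) applies with $v\le Cn^{3/2}\|\Psi\|$ and $R=\kappa\|\Psi\|$. The restricted sum is thus $\prec n^3+\kappa^2$.

Dividing the three bounds by $\kappa n^2$ gives $d/n+d^{-1/2}+d^{-1}\le2\varepsilon$. ∎

Second, we show that one iteration contracts the error. The estimate is uniform over the current vectors, so every iteration can reuse the same data.

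**Proposition 4.2.** *Under (3.1), the following holds with high probability for all $\delta$ with $\sigma/\sqrt n\le\delta\le\ell^{-C_1}$. Suppose all $u_a,v_j,w_k$ are within $\delta$ of $e_a,e_j,e_k$. Then:*

(i) *$\hat{\mathcal G}$ is supported in $\Omega$, and $\|\hat{\mathcal G}-\mathcal G\|_\infty\lesssim\delta\sqrt\kappa$;*

(ii) *all updated vectors have error at most $\ell^{C_1}\big((\varepsilon+\delta)\delta+\sigma/\sqrt n\big)$.*

*Proof.* (i) Since $\sigma\le\delta\sqrt\kappa$,
$$
|\mathcal H(u_a,v_j,w_k)-g_{ajk}|\le3\delta\|\mathcal H\|+\sigma\|\mathcal Z\|_\infty\lesssim\delta\sqrt\kappa .
$$
Choose $C_0$ so that the threshold in (3.3) exceeds this bound.

(ii) With high probability, $|\Omega_a|\le2d$ for all $a$, and each fiber contains $\tilde O(1)$ points of $\Omega$. Let $q=(\langle H_b,M_a-G_a\rangle)_b$. Expand $v_jw_k^\top$ around $e_je_k^\top$, and use (i) and $|\hat g_{ajk}|\le\|\mathcal H\|$. For every unit vector $x$ this gives
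$$
|\langle x,q\rangle|\lesssim\delta\sqrt\kappa\sum_{(j,k)\in\Omega_a}\big(\|H(x)e_k\|+\|H(x)^\top e_j\|\big)+d\delta^2\kappa . \tag{4.1}
$$
In particular, $|q_a|\lesssim\delta n^2$.

Now let $x\perp e_a$. The slices other than $H_a$ are independent of $\Omega_a$. Apply (2.3), with coordinate $a$ deleted, to the at most $2nd$ fibers $h_{j'k}$ whose index $k$ occurs in $\Omega_a$. Each $k$ occurs $\tilde O(1)$ times, so
$$
\sum_{(j,k)\in\Omega_a}\|H(x)e_k\|^2\lesssim nd+\kappa
$$
uniformly in $a$ and $x$. The same holds for the row terms. Cauchy–Schwarz in (4.1) yields
$$
\|q-q_ae_a\|\lesssim\delta n\sqrt{nd+\kappa}+\delta^2n^2\le(\varepsilon+\delta)\delta n^2 .
$$

Finally,
$$
(\langle H_b,G_a\rangle)_b=\Gamma e_a-\sigma G_{(1)}Z_{(1)}^\top e_a-\sigma^2(Z_{(1)}Z_{(1)}^\top-n^2I)e_a .
$$
Gaussian concentration bounds the last two terms by $\tilde O(\sigma n^{3/2})$. By (2.3), $\|\Gamma/n^2-I\|\lesssim\varepsilon$. Hence (3.4) equals $(1+\tilde O(\delta))e_a$ plus a vector of norm $\tilde O((\varepsilon+\delta)\delta+\sigma/\sqrt n)$. Normalizing proves (ii) for large $C_1$. ∎

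**Theorem 4.3.** *Assume (3.1), and let $X_1,X_2,X_3$ be any orthogonal matrices. With high probability, Algorithm 1 has the following properties.*

(i) *After one fixed relabeling and choice of signs, every vector used in iteration $t$ is within $\delta_t$ of the corresponding column.*

(ii) *For all $t\ge\log_2n$,*
$$
\|\mathcal L^t-\mathcal L\|_F\lesssim\sigma n+2^{-t}n^{3/2}.
$$

*The initialization and each iteration take polynomial time. If $\sigma=0$, the factors and the core converge linearly to the true ones.*

*Proof.* For large $A$, Proposition 4.1 and Lemma 3.1 give (i) at $t=0$, and $\varepsilon\le\delta_0=\ell^{-C_1}/8$. By Proposition 4.2, an error of $\delta_t$ is reduced to at most $\delta_t/4+\delta_t/4\le\delta_{t+1}$. This proves (i).

For $t\ge\log_2n$, each estimated factor is within $\delta_t\sqrt n\lesssim1$ of $I$ in Frobenius norm. Also $\|G_{(i)}\|\lesssim n$ by (2.3), and $\|\hat{\mathcal G}-\mathcal G\|_F\lesssim\delta_t\sqrt{\kappa s}=\delta_tn^{3/2}$. Replacing the core and the factors one at a time gives $\|\mathcal L^t-\mathcal L\|_F\lesssim\delta_tn^{3/2}$. ∎

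Lastly, we show that this error is optimal up to logarithmic factors.

**Proposition 4.4.** *Assume (3.1) and $\sigma>0$. For every estimator $\hat{\mathcal L}$, there are factors for which $\|\hat{\mathcal L}-\mathcal L\|_F\ge c\sigma n$ with probability at least $1/3$.*

*Proof.* At least half of the skew-symmetric sign matrices have norm at most $C\sqrt n$. A greedy selection gives $e^{cn^2}$ of them at mutual Frobenius distance at least $cn$. For each selected matrix $B$, take $X_1=\exp(c'\sigma B/n)$ and $X_2=X_3=I$.

Reveal $\mathcal G$. With high probability, the singular values of $G_{(1)}$ lie in $[n/2,2n]$. The resulting tensors then have mutual distances of order $c'\sigma n$, and the observations have Kullback–Leibler divergences $O(c'^2n^2)$. Fano's inequality proves the claim for small $c'$. ∎

## 5. The Low-Degree Threshold

In this section the $X_i$ are independent Haar orthogonal matrices. We use the cumulant method of Schramm and Wein [16]; see [8] for related calculations with invariant tensor distributions. The bound in [16] relies on additive Gaussian noise. To allow $\sigma=0$, we expand in the independent entries of the core, in the spirit of [22, 18]. We write $\operatorname{cum}(y,\mathcal D^k)$ for the joint cumulant tensor of $y$ and $k$ copies of $\mathcal D$.

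**Lemma 5.1.** *Let $y$ be a centered random vector with finite moments, and let $f$ be a polynomial map of degree at most $m$, where $m\ge1$. Then*
$$
\mathbb E\|f(\mathcal D)-y\|^2\ge\mathbb E\|y\|^2-\beta^2,\qquad \beta=\sum_{k=1}^m(4m)^k\|\operatorname{cum}(y,\mathcal D^k)\|_F .
$$

*Proof.* Let $g$ be one core entry, and let $p(x)=q(\sqrt\theta x)$ have degree at most $m$. Write $\|q\|$ for the Gaussian $L^2$ norm, so that $\mathbb Ep(g)^2\ge\theta\|q\|^2$. The Hermite expansion gives $\|q^{(j)}\|\le m^{j/2}\|q\|$. Normalized Hermite polynomials have modulus at most one at zero, so $|q^{(j)}(0)|\le\sqrt{m+1}\,\|q^{(j)}\|$. Hence, for $j\ge1$,
$$
|\mathbb Ep^{(j)}(g)|\le\theta^{j/2}(m+1)^{(j+1)/2}\|q\|\le(m+1)^j\|p(g)\|_{L^2}.
$$
There is therefore a polynomial $h_j$ with $\|h_j(g)\|_{L^2}\le(m+1)^j$ and $\mathbb Ep^{(j)}(g)=\mathbb Ep(g)h_j(g)$ for all such $p$. Taking $p=1$ shows that $h_j(g)$ is centered.

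For a scalar polynomial $\phi$ of degree at most $m$ in $\mathcal G$, independence gives
$$
\mathbb E\partial^\alpha\phi=\mathbb E\Big[\phi\prod_{e:\alpha_e>0}h_{\alpha_e}(g_e)\Big].
$$
Fix the ordered list of nonzero values of $\alpha$. There are fewer than $2^k$ lists with sum $k$, and for each list the products with different supports are orthogonal. Bessel's inequality yields
$$
\|\mathbb E\nabla^k\phi\|_F^2\le k!\,2^k(m+1)^{2k}\,\mathbb E\phi^2 .
$$
Given the factors and the noise, $\mathcal D$ is an affine isometric image of $\mathcal G$. By Jensen's inequality, the same bound holds for polynomials in $\mathcal D$.

The generating function of the cumulants gives, for each component $e$,
$$
\mathbb E\,y_ef_e(\mathcal D)=\sum_{k=1}^m\frac1{k!}\big\langle\operatorname{cum}(y_e,\mathcal D^k),\mathbb E\nabla^kf_e(\mathcal D)\big\rangle .
$$
Thus $|\mathbb E\langle y,f\rangle|\le\beta\|f\|_{L^2}$, and expanding the square proves the lemma. ∎

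Next, we bound the cumulants of a single Haar factor, uniformly in their order.

**Lemma 5.2.** *Let $b_1,\dots,b_t\ge4$ be even, with sum $k$ satisfying $k^2\le n$. For a Haar orthogonal matrix $X$,*
$$
\|\operatorname{cum}(\mathcal M_{b_1}(X),\dots,\mathcal M_{b_t}(X))\|_F\le k^{2k}n^{1-k/4}.
$$

*Proof.* The cumulant is an orthogonally invariant tensor. It therefore equals $\sum_\pi c_\pi(n)\delta_\pi$, where $\pi$ ranges over the pairings of its $k$ indices and $\delta_\pi$ is the corresponding product of Kronecker deltas. There are at most $k^{k/2}$ pairings, and $\|\delta_\pi\|_F=n^{k/4}$. It suffices to show that
$$
|c_\pi(n)|\le k^{3k/2}n^{1-k/2}. \tag{5.1}
$$
Give the pairs of $\pi$ the distinct labels $1,\dots,k/2$, and let $i_l$ be the label of position $l$. Then $c_\pi(n)=\operatorname{cum}(p_1,\dots,p_t)$, where $p_j=\sum_a\prod_lX_{i_la}$ and $l$ ranges over the $j$th block of positions.

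*Decay for fixed $k$.* The first $k/2$ rows of $X$ have the law of $n^{-1/2}S^{-1/2}W$, where $W$ is a Gaussian matrix with $n$ columns and $S=WW^\top/n$. So $n^{b_j/2-1}p_j$ is a fixed polynomial in the entries of $S^{-1/2}$ and in sample means over the columns of $W$.

Replace $S^{-1/2}$ by its Taylor polynomial of degree $2t$ at $I$. The error is $O(n^{-t})$ in every fixed $L^p$, because $S-I=O(n^{-1/2})$ in $L^p$ and the inverse Wishart moments stay bounded. What remains are joint cumulants of $t$ products of sample means, for which we use the classical count (cf. [4]). Suppose $r$ means occur in total. A tuple of $r$ column indices contributes only if its coincidences connect all $t$ products, which leaves at most $r-t+1$ distinct indices. Each cumulant is thus $O(n^{1-t})$, and $c_\pi(n)=O_k(n^{1-k/2})$.

*Uniformity in $k$.* The joint moment of a subfamily of the $p_j$ vanishes unless its positions form a union of pairs of $\pi$, say $q$ pairs. In that case the Weingarten formula [3] expresses it as
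$$
\sum_{\pi'}\mathrm{Wg}_n(\pi,\pi')\,n^{c(\pi')}.
$$
Here $\pi'$ ranges over the pairings of those positions, $c(\pi')\le q$ counts the free column indices, and $\mathrm{Wg}_n$ is the inverse of the matrix $(n^{\mathrm{loops}(\pi,\pi')})$.

The row sums of the latter matrix are $n(n+2)\cdots(n+2q-2)$. Replace $n$ by a complex number $z$ with $|z|\ge k^2$. The off-diagonal entries of a row then have total modulus at most $|z|^q/2$, so the absolute row sums of $\mathrm{Wg}_z$ are at most $2|z|^{-q}$. Every joint moment thus extends to a rational function bounded by $2$ on $|z|\ge k^2$. The moment–cumulant formula gives $|c_\pi(z)|\le(2t^2)^t\le k^{k/2}$ there.

By the first step, the rational function $z^{k/2-1}c_\pi(z)$ is bounded at infinity. The maximum principle on $|z|\ge k^2$ bounds it by $k^kk^{k/2}$, which proves (5.1). ∎

Combining the three modes produces the parameter $\theta n=s/n^2$.

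**Proposition 5.3.** *Let $\theta n\ge1$, $k\ge3$, and $(k+4)^2\le n$. Then*
$$
\|\operatorname{cum}(\mathcal L^k)\|_F\le k^{11k}\,n\,(\theta n)^{-k/4},\qquad
\|\operatorname{cum}(\mathcal F_i,\mathcal L^k)\|_F\le(k+4)^{11(k+4)}(\theta n)^{-k/4}.
$$
*Both cumulants vanish for odd $k$, and the second also vanishes for $k\le2$.*

*Proof.* Given the factors, the cumulant of $\mathcal L$ of order $b$ is $\chi_b\bigotimes_i\mathcal M_b(X_i)$, where $\chi_b$ is the $b$th cumulant of a core entry. We have $\chi_b=0$ for odd $b$, and $|\chi_b|\le b^{3b}\theta^{1-b/2}$.

The law of total cumulance [1] writes $\operatorname{cum}(\mathcal L^k)$ as a sum over partitions of the $k$ positions. Each term is the joint cumulant of the conditional cumulants of the blocks. A block of size two gives a constant and kills its term. So only partitions into $t\le k/4$ even blocks of size at least four contribute.

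Expand the moments of each of the three independent modes into cumulants. A term becomes a sum over triples $\rho_1,\rho_2,\rho_3$ of partitions of its $t$ blocks that together connect all the blocks. Each summand is a tensor product of single-mode cumulants. Connectivity gives $\sum_i(t-|\rho_i|)\ge t-1$, that is, $\sum_i|\rho_i|\le2t+1$. By Lemma 5.2, a summand has norm at most
$$
k^{9k}\theta^{t-k/2}n^{2t+1-3k/4}=k^{9k}\,n\,(\theta n)^{-k/4}(\theta n^2)^{t-k/4}\le k^{9k}\,n\,(\theta n)^{-k/4}.
$$
There are at most $k^{2k}$ summands in all, which proves the first bound.

For the second, $\mathcal F_i$ forms one extra block, of size four, that occurs only in mode $i$. Connectivity of the $t+1$ blocks again gives $\sum_i|\rho_i|\le2t+1$, and the four extra positions contribute a factor $n^{-1}$. The vanishing claims follow from the admissible block sizes. ∎

**Theorem 5.4.** *Let $0\le\sigma\le1$ and $m\ge1$.*

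(i) *If $s\ge(2m)^{100}n^2$, then all polynomial maps $f,f'$ of degree at most $m$ satisfy*
$$
\mathbb E\|f(\mathcal D)-\mathcal L\|_F^2\ge\Big(1-\frac1n\Big)\frac{\sigma^2n^3}{1+\sigma^2},\qquad
\mathbb E\|f'(\mathcal D)-\mathcal F_i\|_F^2\ge n-4 .
$$

(ii) *Under (3.1), a polynomial map $f'$ of degree $4\lceil\ell\rceil$ satisfies $\mathbb E\|f'(\mathcal D)-\mathcal F_i\|_F^2=o(n)$.*

For comparison, the trivial estimators $f=\mathcal D/(1+\sigma^2)$ and $f'=0$ have errors $\sigma^2n^3/(1+\sigma^2)$ and $n$.

*Proof.* (i) Let $y=\mathcal L-\mathcal D/(1+\sigma^2)$ and $\nu=\sigma^2/(1+\sigma^2)$. Then $\mathbb E\|y\|^2=\nu n^3$, and $y$ is uncorrelated with $\mathcal D$. For $k\ge2$, the Gaussian noise drops out and $\operatorname{cum}(y,\mathcal D^k)=\nu\operatorname{cum}(\mathcal L^{k+1})$. Since $(\theta n)^{1/4}\ge(2m)^{25}$, Proposition 5.3 gives
$$
\beta\le\nu n\sum_{k\ge4}(2m)^{13k-25k}\le\nu n .
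$$
Apply Lemma 5.1 to $f(\mathcal D)-\mathcal D/(1+\sigma^2)$.

Next let $y=\mathcal F_i-\mathbb E\mathcal F_i$. The fourth moments of a uniform unit vector give $\|\mathbb E\mathcal F_i\|_F^2=3n/(n+2)$, so $\mathbb E\|y\|^2\ge n-3$. Now $\beta\le\sum_{k\ge4}(2m)^{24k-25k}\le1$, and Lemma 5.1 applies again.

(ii) Let $q=\lceil\ell\rceil$ and $E=K_i-\mathcal F_i$. Since $\mathcal F_i$ is a projector of rank $n$, expanding the power gives
$$
\|K_i^q-\mathcal F_i\|_F\le n\|E\|^q+\sqrt n\big((1+\|E\|)^q-1\big).
$$
By Proposition 4.1, the $L^{2q}$ norm of $\|E\|$ is at most $\ell^{-2}$ for large $A$. The right-hand side is therefore $o(\sqrt n)$ in $L^2$. ∎

## 6. Application to the $\ell_1$ Regularized Model

We now show that model (1.1) succeeds where low-degree polynomials fail. In this section,
$$
n^2\ell^A\le s\le n^3/4,\qquad \eta:=\sqrt{n/d}\le\ell^{-A/2},\qquad \gamma:=\eta^{1/100}. \tag{6.1}
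$$
For large $A$, the powers of $\gamma$ below absorb all logarithmic factors.

### 6.1. Uniform estimates

Until section 6.3, we rescale $\mathcal G$ so that its nonzero entries are standard Gaussian. Put $\mu=\sqrt{2/\pi}$. For a unit vector $q$, let $\rho(q)$ be its distance to the nearest signed coordinate vector. The function
$$
N_M(x)=\max\{\langle\psi,x\rangle:\ \|\psi\|_\infty\le1,\ \|\psi\|_2\le M\}
$$
is a convex $M$-Lipschitz minorant of $\|x\|_1$.

**Lemma 6.1.** *Let $x_e=\langle q_e,\mathcal G\rangle$ for orthonormal $q_1,\dots,q_N$, where $\theta N\ge n$. For $M\ge8$,*
$$
\mathbb EN_{M\sqrt{\theta N}}(x)\ge\theta\sum_e\big(\mu+c\rho(q_e)-CM^{-1/2}\big)-1 .
$$

*Proof.* Let $\tau=2/M$, and let $\psi$ be $x/\tau$ clipped to $[-1,1]$. This choice is admissible when $\|x\|\le2\sqrt{\theta N}$, which fails with superpolynomially small probability. It remains to bound $\mathbb E\min(|x_e|,x_e^2/\tau)$.

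Write $x_e=\sqrt W\xi$, where $W\in[0,1]$ is the squared norm of $q_e$ on $\Omega$. With $\varphi(y)=\min(y,y^2/\sqrt\tau)$, the expectation is at least $(\mu-\sqrt\tau)\,\mathbb E\varphi(\sqrt W)$. Checking the two branches of $\varphi$ shows that
$$
\varphi(\sqrt W)\ge W+\tfrac12(1-W)\varphi(\sqrt W).
$$

A greedy split divides the coordinates of $q_e$ into two sets of squared mass $\alpha$ and $1-\alpha$, where $\frac12\ge\alpha\ge(1-\|q_e\|_\infty^2)/3\ge\rho(q_e)^2/6$. Let $W=W_1+W_2$ be the corresponding independent parts. Then $1-W\ge1-\alpha-W_2$, and the latter has mean at least $1/4$. By concavity, $\varphi(\sqrt W)\ge\varphi(\sqrt\alpha)W_1/\alpha$. Hence
$$
\mathbb E\varphi(\sqrt W)\ge\theta+\tfrac18\theta(\sqrt\alpha-\sqrt\tau).\qquad∎
$$

**Lemma 6.2.** *With high probability, the following statements hold in every mode, for all $a$ and all unit vectors $v$.*

(i) *$\|\mathcal G\|^2\lesssim d/n$, and each fiber has $\tilde O(d/n)$ nonzeros. Moreover, $\|G(v)\|_F^2$, $|\Omega_a|$, and $\|G_a\|_1/\mu$ are all $(1+\tilde O(\eta))d$.*

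(ii) *$G(v)$ is within Frobenius distance $\tilde O(\eta\sqrt d)$ of a matrix with entries bounded by $\ell$.*

(iii) *If $v\perp e_a$, then $\|G(v)\mathbf 1_{\Omega_a}\|_F\le(\frac12+\tilde O(\eta))\sqrt d$ and $|\langle\operatorname{sgn}G_a,G(v)\rangle|\lesssim\eta d$.*

(iv) *For traceless $B,B'$ and $i\ne i'$, $|\langle\mathcal G\times_iB,\mathcal G\times_{i'}B'\rangle|\lesssim\eta d\|B\|_F\|B'\|_F$.*

(v) *$N_{\gamma^{-3}\sqrt d}(G(v))\ge d(\mu+c\rho(v)-C\gamma^{3/2})$.*

(vi) *For every orthogonal triple $R$, $\|\mathcal G\times R\|_1\ge\mu s+cd\sum_r\rho(r)-\tilde O(\eta^{1/3}s)$, where $r$ ranges over the $3n$ rows of $R$.*

*Proof.* Statement (i) follows from Lemma 2.1 and Bernstein's inequality.

For (ii), apply (2.2) to the distance from the cube $[-\ell,\ell]^{n\times n}$. Its mean is $o(1)$, and $\sqrt n=\eta\sqrt d$. For (iii), condition on $G_a$ and apply (2.2). The norm has mean at most $\sqrt{\theta|\Omega_a|}$, and the inner product has mean zero.

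The bilinear form in (iv) has matrix $\sum_kG_k\otimes G_k$, with slices taken in the remaining mode. Its mean is $\theta n\operatorname{vec}(I)\operatorname{vec}(I)^\top$, which vanishes on traceless matrices. By (2.1), its deviation is $\tilde O(d/\sqrt n)$, and $d/\sqrt n\le\eta d$.

Statements (v) and (vi) follow from Lemma 6.1 and (2.2), with $M=\gamma^{-3}$ and $M=\eta^{-2/3}$, respectively. For (vi), we use $n=\eta\sqrt s$ and $\rho(r\otimes r'\otimes r'')\ge\max\{\rho(r),\rho(r'),\rho(r'')\}$. ∎

### 6.2. Exact recovery of the core

**Theorem 6.3.** *Under (6.1), with high probability, $\|\mathcal G\times R\|_1>\|\mathcal G\|_1$ for every orthogonal triple $R$ that does not consist of signed permutation matrices. Consequently, up to signed permutations, $(\mathcal G,X)$ is the unique solution of*
$$
\min\|\mathcal G'\|_1\quad\text{s.t.}\quad \mathcal G'\times X'=\mathcal L,\qquad X_i'^\top X_i'=I .
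$$

*Proof.* We work on the event of Lemma 6.2 and use two elementary facts. The first is
$$
\|\mathcal G+x\|_1-\|\mathcal G\|_1\ge\langle\operatorname{sgn}\mathcal G,x\rangle+\|x\mathbf 1_{\Omega^c}\|_1 . \tag{6.2}
$$
For the second, suppose $z$ is within Frobenius distance $\|z\|_F/2$ of an array with entries bounded by $T$. Pairing $z$ with that array gives
$$
\|z\|_1\ge\|z\|_F^2/(2T). \tag{6.3}
$$

Suppose $\|\mathcal G\times R\|_1\le\|\mathcal G\|_1$. In each $R_i$, the rows with $\rho<1/2$ lie near distinct coordinate axes. After permuting and negating rows, we may therefore assume that $\delta_a:=\|r_a-e_a\|\le4\rho(r_a)$ for all $3n$ rows. Let $\Delta=\sum_a\delta_a$. By (i) and (vi), $\Delta\lesssim\eta^{1/3}n$. We assume $\Delta>0$ and derive a contradiction.

Set $\omega=\gamma^{10}$ and $t=\Delta/(\omega n)\lesssim\gamma^{23}$. Call an index large if $\delta_a>t$, and small otherwise. Write $\Delta=\Delta_L+\Delta_S$ accordingly. There are at most $fn$ large indices, where $f=\omega\Delta_L/\Delta\le\omega$. Let $U$ be the union of the large rows and columns of a slice. By (i),
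$$
\|G(v)\mathbf 1_U\|_F\lesssim\sqrt{fd}\,\|v\|,\qquad |\Omega_a\cap U|\lesssim fd . \tag{6.4}
$$

Let $B_0$ be the set of entries with three small indices. Assign every other entry to its index with the largest $\delta$, breaking ties by a fixed order. The entries assigned to $a$ form a rectangle $B_a$ in slice $a$ that contains $U^c$. We bound the increase of the $\ell_1$ norm on each of these sets.

*The sets $B_a$.* The other indices occurring in $B_a$ have $\delta\le\delta_a$, so their squared errors sum to at most $\delta_a\Delta\le\omega n\delta_a^2$. On $B_a$, the tensor $\mathcal G\times R$ therefore differs from $G(r_a)$ in Frobenius norm by at most
$$
2\|\mathcal G\|\,\delta_a\sqrt{\omega n}\lesssim\gamma^5\delta_a\sqrt d . \tag{6.5}
$$

If $\delta_a\ge\gamma$, then (6.4), (6.5), and (v) show that the $\ell_1$ norm of $\mathcal G\times R$ on $B_a$ is at least $d(\mu+c\delta_a-C\gamma^{3/2}-\tilde O(\gamma^2))$. By (i), the increase is at least $cd\delta_a$.

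If $\delta_a<\gamma$, write $r_a-e_a=w-\frac12\delta_a^2e_a$ with $w\perp e_a$. By (6.4) and (6.5), the slice $x=(\mathcal G\times R-\mathcal G)\mathbf 1_{B_a}$ is within $\tilde O(\gamma\delta_a\sqrt d)$ of $G(w)$. By (i) and (iii), its sign term in (6.2) is $\tilde O(\gamma d\delta_a)$, and $\|x\mathbf 1_{\Omega^c}\|_F\ge\delta_a\sqrt d/2$. By (ii), (6.3) applies with $T=\ell\delta_a$. So in both cases the increase on $B_a$ is at least $cd\delta_a/\ell$.

*The set $B_0$.* Let $E_i$ be $R_i-I$ with its large rows set to zero, and let $W_i$ be $E_i$ without its diagonal. Put
$$
S^2=\sum_i\|E_i\|_F^2\le t\Delta=\omega nt^2,\qquad y=\sum_i\mathcal G\times_iW_i .
$$
Expand $x=(\mathcal G\times R-\mathcal G)\mathbf 1_{B_0}$ in the $E_i$. The terms of order at least two have total norm at most $C\|\mathcal G\|S^2\lesssim tS\sqrt d$. The diagonals of the $E_i$ contribute $O(tS\sqrt d)$. Together with (6.4), this gives
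$$
\|x-y\mathbf 1_{B_0}\|_F\lesssim tS\sqrt d,\qquad \|y\mathbf 1_{B_0^c}\|_F\lesssim S\sqrt{fd}.
$$
Applying (iii) and (6.4) slice by slice, we obtain
$$
|\langle\operatorname{sgn}\mathcal G,x\rangle|\lesssim(\eta+f)d\Delta_S+tS\sqrt{ds}\lesssim d(\omega\Delta_L+\gamma^{18}\Delta).
$$

By (i) and (iv), the three modes cannot cancel one another: $\|y\|_F=(1+o(1))S\sqrt d$. By (iii), $\|y\mathbf 1_\Omega\|_F\le(\sqrt3/2+o(1))S\sqrt d$. Thus $\|x\mathbf 1_{\Omega^c}\|_F\ge S\sqrt d/3$. By (ii), (6.3) applies with $T=3\ell t$. Since $S^2\ge\Delta_S^2/(3n)$,
$$
\|x\mathbf 1_{\Omega^c}\|_1\ge\frac{cdS^2}{\ell t}\ge\frac{c'd\,\omega\Delta_S^2}{\ell\Delta}.
$$

Summing over all the sets gives
$$
\frac{\|\mathcal G\times R\|_1-\|\mathcal G\|_1}{d}\ge\frac c\ell\Big(\Delta_L+\frac{\omega\Delta_S^2}{\Delta}\Big)-\tilde O(\omega\Delta_L+\gamma^{18}\Delta).
$$
Half of the term $c\Delta_L/\ell$ absorbs $\tilde O(\omega\Delta_L)$. One of $\Delta_L,\Delta_S$ is at least $\Delta/2$, so what remains is at least $(c\gamma^{10}/(4\ell)-\tilde O(\gamma^{18}))\Delta>0$. This is a contradiction. ∎

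### 6.3. Denoising by global minimizers

We return to the normalization (1.2).

**Theorem 6.4.** *Assume (6.1) and $0<\sigma\le1$, and take $\lambda=\sigma\sqrt{2\log(1/\theta)}$. With high probability, every global minimizer $(\hat{\mathcal G},\hat X)$ of (1.1) satisfies*
$$
n^{-3}\|\hat{\mathcal G}\times\hat X-\mathcal L\|_F^2\le C\sigma\sqrt{\theta\log(1/\theta)} .
$$

*Proof.* We have $\mathbb E(|\xi|-\lambda/\sigma)_+^2\le\theta$. By (2.2), every rotation $\mathcal Z\times R$ is within $\sqrt s+\tilde O(n)\le2\sqrt s$ of a tensor with entries bounded by $\lambda/\sigma$. With $\hat{\mathcal L}=\hat{\mathcal G}\times\hat X$, it follows that
$$
\sigma\langle\mathcal Z,\hat{\mathcal L}\rangle\le\lambda\|\hat{\mathcal G}\|_1+2\sigma\sqrt s\,\|\hat{\mathcal L}\|_F .
$$
The optimal core is a soft thresholding of the rotated data, so $\|\hat{\mathcal L}\|_F\le\|\mathcal D\|_F\le2n^{3/2}$. Comparing the objective with its value at $(\mathcal G,X)$ gives
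$$
\tfrac12\|\hat{\mathcal L}-\mathcal L\|_F^2\le\lambda\|\mathcal G\|_1+4\sigma\sqrt\theta\,n^3+\sigma|\langle\mathcal Z,\mathcal L\rangle| .
$$
With high probability, $\|\mathcal G\|_1\le\sqrt\theta\,n^3$ and $|\langle\mathcal Z,\mathcal L\rangle|\lesssim n^{3/2}$. ∎

## 7. Conclusions

Core sparsity in an orthogonal Tucker model has a computational threshold at about one nonzero per fiber. For $\sigma=1$ and $s=n^\alpha$, the mean squared error per entry behaves as follows.

- If $1<\alpha<2$, Algorithm 1 attains the optimal order $n^{-1+o(1)}$ in polynomial time.
- If $2<\alpha<3$, global minimizers of (1.1) attain at most $n^{-(3-\alpha)/2+o(1)}$. In contrast, every polynomial of degree at most $\frac12n^{(\alpha-2)/100}$ has error at least $\frac12-o(1)$.

The second statement is evidence that a stationarity guarantee such as that of [9] cannot in general be strengthened to global optimality in polynomial time. It is a theorem about polynomial estimators, and it does not exclude all polynomial-time algorithms.

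The results concern cubic Bernoulli–Gaussian cores without stripes, and the logarithmic factors have not been optimized. We have not determined the behavior inside the polylogarithmic window around $n^2$, nor whether the $\ell_1$ model is exact below that window.
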